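# Learning the structure of compact reinforcement-learning representations with smoothed linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the structure of a compact reinforcement-learning model can be learned from polynomially many samples, by a learner that knows what it knows, once the model's numerical parameters are slightly perturbed at random. The structure and the state distribution remain worst-case. We apply the result to learn the unknown, ambiguous effects of Stochastic STRIPS and Object Oriented MDP actions, and the unknown scopes of a factored reward function. Without the perturbation, $k$ effects on $n$ propositions require $\Omega((n/\log_2 k)^{\log_2 k})$ samples, and scopes of size $D$ require $\Omega((n/D)^D)$. For rewards we also give an exploration algorithm whose exponent is $O(\log D)$. The main tool is a noise-tolerant form of the joints theorem of incidence geometry, with polynomial dependence on the dimension.

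## 1 Introduction

A planner seeks out the errors in a learned model, so a model that is accurate on average is not enough. The KWIK (Knows What It Knows) framework [12] asks the learner to say "I don't know" wherever it cannot guarantee its prediction.

Walsh, Szita, Diuk and Littman [18] showed that linear regression gives such guarantees for several compact representations. It learns a factored reward function when only the sum of the local rewards is seen. It also learns the probabilities of an action's effects when different effects can produce the same next state. In both cases the structure, meaning the scopes or the effects, must be supplied. They left effect learning as future work and suggested a heuristic: regress on all possible effects and keep the solution sparse.

No method can meet this goal with polynomially many samples in the worst case. The counterexamples, which we give below, rely on exact coincidences among the numerical parameters. This paper proves that such coincidences are the only obstacle to learning from sampled experience. Let an adversary choose the structure, the nominal parameters and the policy that generates the data, and then perturb each parameter by an inverse-polynomial amount. Polynomially many episodes now yield a model that is accurate in **every** state where it predicts, and that predicts on almost all of the policy's experience.

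Our contributions are a regression algorithm with this guarantee (Theorem 2.1), its application to unknown scopes and effects (Corollary 3.1 and Theorem 4.1), and an exploration algorithm for unknown reward scopes (Theorem 3.2). To our knowledge, Theorem 4.1 is the first guarantee of this kind that is polynomial in both the number of effects and the number of propositions, with no restriction on the effects. The results concern sample complexity: the algorithms take exponential time, and the polynomials have large degree.

## 2 Regression with Unknown Structure

A KWIK learner must never predict wrongly and must rarely return $\perp$. We keep the first requirement in full and, following Rivest and Sloan [15], measure the second under the data distribution. A predictor $\widehat y$ is *$(\epsilon,\alpha)$-reliable* for $f$ under $\nu$ if

- $\|\widehat y(x)-f(x)\|_\infty\le\epsilon$ for every input $x$ with $\widehat y(x)\ne\perp$, and
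- $\nu\{x:\widehat y(x)=\perp\}\le\alpha$.

Inputs come from a known set $X\subseteq\{0,1\}^N$. A *chain* is a sequence $g_0=0,g_1,\dots,g_N$ of Boolean functions on $X$, where each $g_r$ is obtained by applying a two-input Boolean gate to $g_{r-1}$ and one input bit. A *feature* is the last function of a chain. Conjunctions and parities are features, and there are at most $(16N)^N$ features in all. A *term* is a $J$-tuple of features. The target is

$$f(x)=\sum_j\theta_j\psi_j(x)\in\mathbb R^J,$$

where the $\psi_j$ are at most $k$ unknown terms. We make three assumptions.

**(A1) Heredity.** Each feature occurring in the $\psi_j$ has a chain in which every $g_r$ is a sum of at most $k$ features occurring in the $\psi_j$. This holds automatically in all our applications.

**(A2) Smoothing.** The $\theta_j\in[0,1]$ are independent, each with a density bounded by $1/\sigma$. For example, $\theta_j$ may be uniform on an adversarially chosen interval of length $\sigma$.

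**(A3) Sampling.** Given $\theta$, the examples $(x,y)$ are i.i.d., with $x\sim\nu_\theta$, $E[y\mid x]=f(x)$ and $\|y\|_\infty\le Y$. Changing one coefficient by $t$ changes $\nu_\theta$ by at most $H|t|$ in total variation, where $H\ge1$.

The learner knows neither the densities nor $\nu_\theta$. We take $\epsilon,\alpha,\delta\in(0,1)$. Let $W$ be an integer that bounds $N,J,k,H,Y,1/\sigma,1/\epsilon,1/\alpha,1/\delta$ and exceeds a sufficiently large absolute constant.

### 2.1 A New Regression Algorithm

Let $\mathcal H$ be the set of all combinations of $k$ terms whose coefficients are multiples of $2^{-W}$ in $[0,1]$. Then $|\mathcal H|<2^d$ for $d:=W^4$. Least squares over $\mathcal H$ therefore finds a function that is accurate on average. The difficulty is to know where it is accurate.

Fix *anchor* inputs $x_1,\dots,x_m$. Write $\vec g\in\mathbb R^M$, where $M=mJ$, for the list of values of $g$ on the anchors, and put $Z=\{\vec h:h\in\mathcal H\}$. As $\theta_j$ varies, $\vec f$ moves along a line with direction $\vec\psi_j$ and stays close to $Z$. The next lemma assigns to each point of $Z$ a nearly low-dimensional set of directions, which every line respects along almost all of its length. Here and below, a maximum over the empty set is zero.

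**Lemma 1.** *Let $Z\subset\mathbb R^M$ have fewer than $2^d$ points, and let $\rho>0$ and $0<\gamma\le1$. There are random seminorms $\|\cdot\|_z$ on $\mathbb R^M$, one for each $z\in Z$, such that:*

*(i) any $2d$ vectors $v\in\{0,1\}^M$ with $\|v\|_z\le1$ span a parallelepiped of volume less than $\gamma^{2d}$;*

*(ii) for all $a,v\in\mathbb R^M$ and $\tau>0$,*

$$\int_{\mathbb R}\ \max_{z\in Z:\ \|a+uv-z\|_\infty\le\rho}\Pr\big[\|v\|_z>\tau\big]\,du\ \le\ \frac{10^5d^{12}M^3\rho}{\gamma^2\tau}.$$

Given a set $C$ of 0/1 vectors of seminorm at most 1, choose *representatives* $v_1,\dots,v_s\in C$, with $0\le s\le2d$, that maximize $\mathrm{vol}(v_1,\dots,v_s)/\gamma^s$. The empty list has value 1, so (i) gives $s<2d$. Every $v\in C$ then satisfies

$$\Big\|v-\sum_i\lambda_iv_i\Big\|_2\le\gamma\quad\text{for some }\lambda_i\in[-1,1].\tag{1}$$

To see this, project $v$ onto the span of the representatives. If the distance exceeded $\gamma$, adding $v$ would increase the objective. If some $|\lambda_i|$ exceeded 1, exchanging $v_i$ for $v$ would.

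Finally, let $F$ be a space of real functions on $X$, of dimension at most $p$. The anchors *determine* $x$ if there are weights $w_i$ with

$$\sum_i|w_i|\le p\qquad\text{and}\qquad g(x)=\sum_iw_i\,g(x_i)\ \text{ for all }g\in F.\tag{2}$$

This is the known-state test of a linear regression with feature space $F$.

**Algorithm 1** Learning a model of unknown structure

1. Draw $m$ anchors. Compute a least-squares fit $\widehat f\in\mathcal H$ on $T$ further examples, and let $z\in Z$ be its list of values on the anchors.
2. Draw the seminorm $\|\cdot\|_z$ of Lemma 1. Call a term $\psi$ *admissible* if $\|\vec\psi\|_z\le1$.
3. Choose admissible terms whose vectors are representatives of all admissible vectors. Let $S$ be the span of their features and the constant 1.
4. Let $F$ be the span of $S$ and of all products of a function in $S$ with one input bit.
5. On input $x$, predict $\sum_iw_i\widehat f(x_i)$ if weights satisfying (2) exist. Otherwise return $\perp$.

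**Theorem 2.1.** *Assume (A1)–(A3). With suitable parameters, Algorithm 1 uses $W^{O(1)}$ examples. With probability at least $1-\delta$ over $\theta$, the examples and the algorithm's randomness, its predictor is $(\epsilon,\alpha)$-reliable for $f$ under $\nu_\theta$.*

The exponent is an absolute constant, whatever the size of the features. The structure need not be identifiable from $\nu_\theta$, and the algorithm does not try to identify it.

### 2.2 Proof of Theorem 2.1

We first find a single normal direction at each point of a set in $\mathbb R^d$.

**Lemma 2.** *Let $Z\subset\mathbb R^d$ have fewer than $2^d$ points, and let $\rho>0$. There are random vectors $\zeta_z$ with $\|\zeta_z\|_1=1$ such that, for all $a,v\in\mathbb R^d$ and $\tau>0$,*

$$\int_{\mathbb R}\ \max_{z\in Z:\ \|a+uv-z\|_\infty\le\rho}\Pr\big[|\zeta_z\cdot v|>\tau\big]\,du\ \le\ 700\,d^7\rho/\tau .$$

*Proof.* The multilinear polynomials form a space of dimension $2^d$. Hence some nonzero polynomial $P$ of degree at most $d$ vanishes on $Z$. Put $s=4d^3\rho$, and call a point $y$ *steep* if $P(y)\ne0$ and $\|\nabla P(y)\|_1\ge|P(y)|/(4s)$.

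Draw $t$ uniformly from $[d\rho,s]$ and $\omega$ uniformly from $[-1,1]^d$. We claim that for each $z\in Z$, the point $z+t\omega$ is steep with probability at least $1/(8d^2)$.

For almost every $\omega$, the polynomial $q(t)=P(z+t\omega)$ is nonzero. Let $b=\max_{[0,s]}|q|$. Markov's polynomial inequality gives $|q'|\le2d^2b/s$ on $[0,s]$. Since $q(0)=0$, we have $|q|\le b/2$ on $[0,d\rho]$, and so $\int_{d\rho}^s|q'|\ge b/2$. The points with $|q'|<b/(4s)$ contribute at most $b/4$ to this integral. The remaining points therefore have measure at least $s/(8d^2)$. At each of them $\|\nabla P\|_1\ge|q'|\ge|q|/(4s)$, and $q$ has finitely many roots. This proves the claim.

Draw $y=z+t\omega$ conditioned on being steep, and set $\zeta_z=\nabla P(y)/\|\nabla P(y)\|_1$. Let $\lambda=\tau/(4s)$ and

$$B=\{y:\ P(y)\ne0,\ |v\cdot\nabla P(y)|>\lambda|P(y)|\}.$$

If $|\zeta_z\cdot v|>\tau$, then $y\in B$.

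Suppose that $\|a+uv-z\|_\infty\le\rho$. The cube of half-side $t$ around $z$ lies in the cube of half-side $t+\rho$ around $a+uv$. The ratio of their volumes is at most $(1+1/d)^d\le e$. Thus

$$\Pr\big[|\zeta_z\cdot v|>\tau\big]\le8d^2\Pr[z+t\omega\in B]\le8ed^2\Pr\big[a+uv+(t+\rho)\omega\in B\big],$$

and the right side does not depend on $z$.

Now fix $t,\omega$ and consider $g(u)=P(a+uv+(t+\rho)\omega)$. If $g\equiv0$, the line misses $B$. Otherwise $g'/g=\sum_i1/(u-r_i)$, a sum over at most $d$ complex roots. So $|g'/g|>\lambda$ only within distance $d/\lambda$ of a root, which is a set of measure at most $2d^2/\lambda$. By Fubini's theorem, the integral is at most $16ed^4/\lambda=256e\,d^7\rho/\tau$. ∎

*Proof of Lemma 1.* Call an $M\times2d$ matrix $V$ with 0/1 entries *fat* if its columns span volume at least $\gamma^{2d}$. Its squared singular values sum to at most $2dM$, so its $d$ largest singular values have product at most $(2M)^{d/2}$. The $d$-th singular value of a fat matrix is therefore at least $\gamma^2/\sqrt{2M}$. Let $U$ be the matrix of its top $d$ left singular vectors.

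Let $G$ be a standard Gaussian $d\times M$ matrix. Then $GU$ is a standard Gaussian $d\times d$ matrix, and each row's distance from the span of the others is distributed as $|N(0,1)|$. With probability at least $3/4$, all these distances are at least $1/(4d)$. In that case $\|(GU)^T\zeta\|_2\ge1/(4d^2)$ whenever $\|\zeta\|_1=1$, and hence

$$\|V^TG^T\zeta\|_\infty\ge\frac1{\sqrt{2d}}\cdot\frac{\gamma^2}{\sqrt{2M}}\cdot\frac1{4d^2}>\kappa:=\frac{\gamma^2}{9d^3M}\quad\text{for all such }\zeta.\tag{3}$$

Also, $\sum_{i,j}|G_{ij}|\le4dM$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

There are at most $2^{2dM}$ fat matrices. Taking $2dM+1$ independent draws shows that there is a list of at most $3dM$ matrices $G$, each with $\sum|G_{ij}|\le4dM$, such that every fat $V$ satisfies (3) for some $G$ on the list.

For each listed $G$, apply Lemma 2 to $GZ$ with radius $4dM\rho$, obtaining vectors $\zeta^G$. Define

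$$\|v\|_z=\max_G|\zeta^G_{Gz}\cdot Gv|/\kappa .$$

By (3), every fat matrix has a column of seminorm greater than 1, which is (i). By a union bound, the integral in (ii) is at most $3dM\cdot700d^7\cdot4dM\rho/(\kappa\tau)\le10^5d^{12}M^3\rho/(\gamma^2\tau)$. ∎

**Lemma 3.** *Fix $F$ of dimension at most $p$. If $x,x_1,\dots,x_b$ are i.i.d., then $x_1,\dots,x_b$ fail to determine $x$ with probability at most $p/b$.*

*Proof.* View the $b+1$ points as linear functionals on $F$. Choose among them a basis of their span with the largest absolute determinant. By Cramer's rule, every other point is a combination of the basis with coefficients in $[-1,1]$. So at most $p$ of the points are not determined by the others, and symmetry finishes the proof. ∎

We now set the parameters:

$$p=2dJ(N+1),\qquad m=\lceil2p/\alpha\rceil\cdot\lceil2dJN\log_2(16N)+\log_2(4/\delta)\rceil,$$

$$\gamma=\frac{\epsilon}{6Npk^2},\qquad\eta=\frac1{\lceil4kmH/\delta\rceil},\qquad\rho=\min\Big\{\frac\epsilon{2p},\ \frac{\delta\sigma\eta\gamma^2}{4\cdot10^5\,kd^{12}M^3}\Big\}.$$

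Each of these lies between $W^{-O(1)}$ and $W^{O(1)}$, and the space $F$ of Algorithm 1 has dimension at most $p$.

**The fit is accurate on the anchors.** Some member of $\mathcal H$ is within $k2^{-W}$ of $f$ everywhere, and the squared loss is at most $4JW^2$. Apply Hoeffding's inequality with a union bound over $\mathcal H$. For some $T=W^{O(1)}$, with probability at least $1-\delta/8$,

$$E_{x\sim\nu_\theta}\|\widehat f(x)-f(x)\|_2^2\le\delta\rho^2/(8m).$$

Given $\theta$, the anchors are independent of $\widehat f$. By Markov's inequality, $\|z-\vec f\|_\infty\le\rho$ except with total probability $\delta/4$.

**The true terms are admissible.** Fix $j$, condition on the other coefficients, and write $u=\theta_j$. For a list $\mathbf x$ of anchors we have $\vec f=a+u\vec\psi_j$, where $a$, $\vec\psi_j$ and $Z$ do not depend on $u$. Let $Q(u,\mathbf x)$ be the integrand of Lemma 1(ii) for this line, with $\tau=1$. Given the anchors, the seminorms are independent of $\widehat f$. So the probability that $\|z-\vec f\|_\infty\le\rho$ while $\psi_j$ is inadmissible is at most $E\,Q(u,\mathbf x)$.

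The distribution of $\mathbf x$ depends on $u$. Split $[0,1]$ into $1/\eta$ intervals of length $\eta$. On each, replace that distribution by the one at a fixed possible value of $u$ in the interval. By (A3), this changes the expectation by at most $mH\eta$. Applying (A2) and Lemma 1(ii) on each interval gives

$$E\,Q(u,\mathbf x)\le mH\eta+\frac1{\sigma\eta}\cdot\frac{10^5d^{12}M^3\rho}{\gamma^2}\le\frac{\delta}{2k}.$$

Thus, with probability at least $1-3\delta/4$, the fit is $\rho$-accurate on the anchors and all true terms are admissible.

**Every prediction is accurate.** Assume this event, and let $x$ be any input with weights satisfying (2). By (1), each true feature is within $\gamma$ of a member of $S$ on the anchors. Take a true feature and its chain from (A1). For each $g_r$ there is a $t_r\in S$, with $t_0=0$, such that $e_r:=g_r-t_r$ satisfies $|e_r|\le k\gamma$ on the anchors.

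Any gate can be written as $g_r=A_r+B_rg_{r-1}$, where $A_r$ and $B_r$ are affine functions of one input bit and $|B_r|\le1$. Hence

$$e_r-B_re_{r-1}=A_r+B_rt_{r-1}-t_r\in F .$$

This function has absolute value at most $2k\gamma$ on the anchors, and so at most $2pk\gamma$ at $x$, by (2). Summing along the chain gives $|e_N(x)|\le2Npk\gamma$. Since $t_N\in F$,

$$\Big|g_N(x)-\sum_iw_ig_N(x_i)\Big|=\Big|e_N(x)-\sum_iw_ie_N(x_i)\Big|\le3Npk\gamma .$$

Sum over the terms, then replace $f(x_i)$ by $\widehat f(x_i)$. Each coordinate of the prediction has error at most $3Npk^2\gamma+p\rho\le\epsilon$.

**Abstentions are rare.** Condition on $\theta$ and split the anchors into blocks of size $\lceil2p/\alpha\rceil$. For a fixed $F$, Lemma 3 and Markov's inequality show that, with probability at least $1/2$, a block determines a set of measure at least $1-\alpha$. The space $F$ is specified by at most $2dJ$ features, so it has at most $(16N)^{2dJN}$ possible values. By the choice of $m$, all of them have a successful block except with probability $\delta/4$. This completes the proof of Theorem 2.1. ∎

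## 3 Application 1: Learning Reward Scopes in a Factored-State MDP

Consider a state with $n$ factors, each taking at most $v$ values, and an action set $A$. The mean reward is

$$R(s,a)=\sum_{l=1}^LR_l(s[\Gamma_l],a),$$

where the scopes $\Gamma_l$ have size at most $D$ and the table entries lie in $[0,1]$. The agent sees only a noisy version of the total, bounded by $Y$. The scopes are unknown.

Encode $(s,a)$ by $N=nv+|A|$ indicator bits. Each of the at most $k=L|A|v^D$ table entries multiplies a conjunction of at most $D+1$ bits. Any part of such a conjunction is the sum of the conjunctions in the same table that extend it. So (A1) holds, with $J=1$.

**Corollary 3.1.** *If the table entries satisfy (A2), then under any fixed distribution of state-action pairs, $W^{O(1)}$ examples give an $(\epsilon,\alpha)$-reliable predictor of $R$ with probability at least $1-\delta$.*

Smoothing is necessary, by a standard needle-in-a-haystack argument. Suppose $\nu$ is uniform on $K$ inputs, and fix a null model. Suppose that for each input $x^*$ some alternative model differs from the null by more than $2\epsilon$ at $x^*$ and has the same label distribution at the other $K-1$ inputs. Then, for $\alpha=\delta=1/4$, at least $K/4$ examples are needed.

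Indeed, under the null the learner predicts accurately at a random $x^*$ with probability at least $9/16$. With fewer than $K/4$ examples it sees $x^*$ with probability less than $1/4$. Runs that miss $x^*$ are equally likely under its alternative. So under some alternative the learner errs with probability greater than $5/16$.

For rewards, split $n$ binary factors into $D$ equal groups, and take the $K=(n/D)^D$ states with exactly one factor on in each group. The null reward is zero. The alternative pays 1 when the $D$ factors of $x^*$ are all on. For $D=\log_2n$ the model has polynomial size, yet it requires $n^{\Omega(\log n)}$ examples.

### 3.1 Exploration

Now let the agent choose its own policies, in episodes of length $H$. As in Section 3 of [18], the transitions and the start state are known. If the agent builds the state of the example above one group at a time, it needs $\Omega((n/D)^D)$ episodes to find the reward. Smoothing reduces the exponent to $O(\log D)$.

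**Theorem 3.2.** *Let $D\ge2$ and let the table entries satisfy (A2). There is an agent that uses $W^{O(\log D)}$ episodes and, with probability at least $1-\delta$, outputs one predictor of $R$ that is $(\epsilon,\alpha)$-reliable under the state-action distribution of every policy.*

Planning with these predictions, and with reward 0 at $\perp$, gives a $2H(\epsilon+k\alpha)$-optimal policy.

*Proof.* For each deterministic Markov policy, consider the distribution of the input at a uniformly random step. These distributions form a known finite family $\mathcal N$, and every policy induces a mixture of them. We use $\ell=\lceil\log_2(D+1)\rceil$ rounds and set

$$p=(2d+1)^6,\qquad\beta=\frac{\epsilon}{96kdp},\qquad\gamma=\frac{\beta}{2p},\qquad\delta'=\frac{\delta}{4\ell},\qquad\rho_r=\Lambda^{-r},$$

where $\Lambda=W^{O(1)}$ is chosen below.

After round $r$ we hold a set $X_r$ of inputs, a set $C_r$ of conjunctions, and a space $S_r$ of dimension at most $2d$. The invariant is that each member of $C_r$ is within $\beta$ of a member of $S_r$ throughout $X_r$. Initially $X_0=X$, the set $C_0$ consists of the input bits, and $S_0$ is their span. Round $r$ has four steps.

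*Features.* Let $F$ be spanned by the products of at most six members of $S_{r-1}$, set to zero outside $X_{r-1}$. Then $\dim F\le p$. The map $\phi(t)=3t^2-2t^3$ sends any number within $\beta$ of 0 or 1 to within $4\beta^2$ of that value. So for $c,c'\in C_{r-1}$, the product $cc'$ is within $12\beta^2$ of a member $\phi(t)\phi(t')$ of $F$ on $X_{r-1}$.

*Anchors.* Let $b=\lceil2p\ell/\alpha\rceil$. By Lemma 3, a block of $b$ draws from a mixture $\mu$ of $\mathcal N$ leaves expected $\mu$-measure at most $p/b$ undetermined. By the minimax theorem, some random choice of $\mu$ achieves this bound for every $\nu\in\mathcal N$.

The inputs that such a block misses with probability above $1/2$ then have $\nu$-measure at most $\alpha/\ell$. Draw $\lceil N+\log_2(1/\delta')\rceil$ independent blocks, giving $m$ anchors in all. Except with probability $\delta'$, they determine all the other inputs. Let $X_r$ be the determined part of $X_{r-1}$. We always give weight zero to anchors outside $X_{r-1}$.

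*Values.* All anchors have the same marginal distribution, a known mixture of $\mathcal N$. As in Section 2.2, least squares on $(W/\rho_r)^{O(1)}$ fresh examples from it estimates every $f(x_i)$ to within $\rho_r\delta'/m$, except with probability $\delta'$. Round the estimates down to a randomly shifted grid of mesh $\rho_r$. Except with a further probability $\delta'$, the result equals the rounding of the true values.

It therefore suffices to analyze the ideal run, which always uses the rounded true values. Let $z\in Z$ be nearest to them in the sup norm. Then $\|z-\vec f\|_\infty\le3\rho_r$.

*Pruning.* Draw $\|\cdot\|_z$ from Lemma 1 with radius $3\rho_r$. Let $C_r$ consist of the products $cc'$, for $c,c'\in C_{r-1}$, whose vectors have seminorm at most 1. Let $S_r$ be the span of representatives from $C_r$.

For a member of $C_r$, the residual in (1) is at most $\gamma$ on the anchors. It is also within $24d\beta^2$ of a member of $F$ on $X_{r-1}$. By (2), it is at most $p\gamma+48pd\beta^2\le\beta$ on $X_r$. This restores the invariant.

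We next show that the true conjunctions survive. Fix $j$, the other coefficients, and the random seeds of the first $r$ rounds. The range of $\theta_j$ splits into $K_r$ intervals, on each of which these rounds run identically. On an interval of length $t$, each anchor value crosses at most $t/\rho_r+1$ grid points. Hence $K_r\le(m+1)K_{r-1}+m/\rho_r$, which gives $K_r\le2m\Lambda^r$ if $\Lambda\ge2(m+1)$.

On each of the $K_{r-1}$ intervals, the anchors of round $r$ have a fixed distribution. By Lemma 1(ii),

$$\Pr\big[\|\vec\psi_j\|_z>1/k\text{ in round }r\big]\le\frac{2m\Lambda^{r-1}}{\sigma}\cdot\frac{3\cdot10^5kd^{12}m^3\Lambda^{-r}}{\gamma^2}.$$

Choose $\Lambda\ge\max\{2(m+1),2p/\epsilon\}$ so that this is at most $\delta'/k$. All failure probabilities then sum to at most $\delta$.

Suppose no failure occurs. Every part of a true conjunction is a sum of at most $k$ true terms, so it has seminorm at most 1 in every round. By induction, $C_r$ contains all nonempty parts with at most $2^r$ bits. In the last round, $f$ is therefore within $12k\beta^2$ of a member of $F$ on $X_{\ell-1}$.

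On $X_\ell$, predict by applying the weights (2) to the rounded values, and return $\perp$ elsewhere. The error is at most $12k\beta^2(p+1)+p\rho_\ell\le\epsilon$, and $\nu(X_\ell)\ge1-\alpha$ for every $\nu\in\mathcal N$. The number of episodes is $(W\Lambda^\ell)^{O(1)}=W^{O(\log D)}$. ∎

## 4 Learning Effects

We now turn to the problem left open in [18]. A state has $n$ attributes with finite ranges. Attribute $i$ has a known menu $\Omega_i$ of *update rules*, each an arbitrary function from the current state to a new value. An *effect* selects one rule for every attribute. Put $N=\sum_i|\Omega_i|$.

Each action has at most $k$ unknown effects $\omega_j=(\omega_{j1},\dots,\omega_{jn})$, which occur with unknown probabilities $\theta_j$. With the remaining probability nothing changes. The learner sees only the next state, so effects may be ambiguous.

We assume that the probabilities of all the actions jointly satisfy (A2), and that each action's probabilities always sum to at most 1. The data are episodes of length $H$ from an arbitrary start distribution and policy. These may depend on the effects and on the densities in (A2), but are fixed before $\theta$ is drawn.

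**Theorem 4.1.** *There is a learner that uses $\mathrm{poly}(N,k,|A|,H,1/\sigma,1/\epsilon,1/\alpha,1/\delta)$ episodes and outputs a set of known state-action pairs, together with a transition model on that set. With probability at least $1-\delta$:*

*(i) at every known pair, the predicted next-state distribution is within $\epsilon$ of the true one in total variation;*

*(ii) the pair at a uniformly random step of a fresh episode is known with probability at least $1-\alpha$.*

*Proof.* Fix an action $a$ and condition on the probabilities of the other actions. From each episode take the transition at a uniformly random step. If its action is not $a$, use the example $x=0$, $y=0$.

Otherwise let the transition be $s\to s'$. Draw independent uniformly random functions $h_i$ from the range of attribute $i$ to $\{0,1\}$. Form an example with $J=n$:

$$x[i,\omega]=h_i(\omega(s))\oplus h_i(s_i)\quad(\omega\in\Omega_i),\qquad y_r=\bigoplus_{i\le r}\big(h_i(s'_i)\oplus h_i(s_i)\big).$$

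If effect $j$ occurs, then $y_r$ equals

$$\psi_{jr}(x):=\bigoplus_{i\le r}x[i,\omega_{ji}].$$

If nothing changes, then $y=0$. Hence $E[y\mid x]=\sum_j\theta_j\psi_j(x)$.

Since $\psi_{jr}=\psi_{j,r-1}\oplus x[r,\omega_{jr}]$, assumption (A1) holds. Changing $\theta_j$ by $t$ changes each transition by at most $|t|$ in total variation, so (A3) holds.

Put $\xi=\epsilon^2/(4k+4)$. Apply Theorem 2.1 with accuracy $\sqrt\xi/2$, abstention probability $\alpha\xi/|A|$ and failure probability $\delta/|A|$.

Call $(s,a)$ known if the regression abstains on at most a $\xi$ fraction of the choices of $h$ at $s$. By Markov's inequality, the unknown pairs of action $a$ have probability at most $\alpha/|A|$. Summing over the actions gives (ii).

At a known pair, output a distribution $\widehat P$ on at most $k+1$ states under which the mean of $y_n$ is within $\sqrt\xi/2$ of the prediction, for every $h$ that has one. When the regression succeeds, the true distribution $P$ qualifies, so such a $\widehat P$ exists.

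The functions $h\mapsto(-1)^{\oplus_ih_i(s'_i)}$, indexed by $s'$, are orthonormal. Therefore

$$\|\widehat P-P\|_2^2=4\,E_h\big(E_{\widehat P}\,y_n-E_P\,y_n\big)^2\le4(\xi+\xi).$$

The difference is supported on at most $2k+2$ states. Its total variation is thus at most $\frac12\sqrt{8\xi(2k+2)}=\epsilon$. ∎

### 4.1 Application 2: Stochastic STRIPS

In STRIPS the attributes are propositions, and each menu is {add, delete, leave}. So $N=3n$, and Theorem 4.1 covers actions with $k$ arbitrary pairs of ADD and DELETE lists.

Smoothing is again necessary. Let $k=2^D$ with $D\ge2$, and split the propositions into $D$ equal groups. Take the uniform distribution on the states with exactly one false proposition in each group. The effects are indexed by $r\in\{0,1\}^D$ and are equally likely. In the null model, effect $r$ adds all of group $i$ when $r_i=1$.

The alternative for a state $s^*$ differs only on the $D$ propositions that are false in $s^*$. It adds the one in group $i$ when $r_i\oplus r_{i+1}=1$, with indices taken cyclically.

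In any of the other states, some $r_i$ is observed directly and the rest can be recovered from it. The $D$ observed bits are then uniform, as in the null model. In $s^*$ they always have even parity, so the two models are at total variation distance $1/2$. For $\epsilon<1/4$, the argument of Section 3 shows that $\frac14(n/\log_2k)^{\log_2k}$ examples are needed.

### 4.2 Application 3: Stochastic Object Oriented RL

In an Object Oriented MDP [6], effects apply operations such as "increment" or "set to a constant" to object attributes. Each such operation is an update rule. A rule may inspect the whole state, so "move east unless a wall is there" is also a single rule. Theorem 4.1 therefore applies, with a bound polynomial in the total size of the menus. Learning such models with the algorithm of [18] requires a list of the joint effects, and the number of candidates for that list is the product of the menu sizes.

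## 5 Extensions

### 5.1 Combining with a Planner

The model of Theorem 4.1 can be handed to any planner, with unknown pairs treated as dead ends. Run any policy in the model and in the true domain, stopping at the first unknown pair. By (i), the two runs can be coupled to agree with probability at least $1-H\epsilon$. By (ii), the demonstrating policy is stopped in the true domain with probability at most $H\alpha$.

It follows that, for every goal, the model overestimates no policy's chance of success by more than $H\epsilon$. The best policy in the model succeeds in the true domain at least as often as the demonstrator, up to $H(\alpha+2\epsilon)$.

### 5.2 Future Work: Adversarial Inputs

Our bounds on $\perp$ are not KWIK bounds against an adaptive adversary. Lemma 1 needs anchors that do not depend on the fine digits of $\theta$, and Theorem 3.2 pays a polynomial factor for each round of adaptivity. We do not know whether polynomially many episodes suffice for exploration with unknown effects or scopes. We also do not know whether the guarantees of this paper can be achieved in polynomial time.

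## 6 Related Work

When the effects are known, their probabilities can be learned by linear regression [18], and the optimal regret has since been determined [19]. Unknown effects were treated heuristically by Pasula et al. [14]. The guarantees closest to Theorem 4.1 come from safe action-model learning. Juba and Stern [9] assume that effects on different propositions are independent. Deng and Juba [5] allow joint effects, with bounds that are polynomial when the number of effects is constant. Their algorithms run in polynomial time and need no smoothing. Worst-case methods for factored models with unknown structure pay for all candidate scopes [12, 16].

Smoothed analysis is due to Spielman and Teng [17], and (A2) follows the bounded-density model of Beier and Vöcking [3]. Kalai et al. [10] perturb a product input distribution and grow monomials one variable at a time. Kocaoglu et al. [11] perturb the coefficients of a sparse polynomial under uniform inputs, with bounds exponential in the sparsity.

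The use of a vanishing polynomial to constrain the lines through a point comes from the joints theorem of Guth and Katz [8] and from Guth's theorem for tubes [7]. Lemma 1 is a version whose losses are polynomial in the dimension, in the spirit of the tangent fields of Alberti, Csörnyei and Preiss [1]. Multiplying a basis by single variables is the idea behind the Buchberger–Möller algorithm [13]. The maximum-volume arguments are those of barycentric spanners [2]. Markov's polynomial inequality can be found in [4].
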